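# A Message-Passing Approach to Link Prediction with an Unknown Degree Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree distribution of a network can improve the predictions made from link scores. The degree distributional approach to this task solves an NP-hard integer program and relies on a power law. We determine the best possible use of the same information in a sparse random model. Hidden node activities generate an arbitrary mixed Poisson degree distribution with finite mean, and the scores are conditionally independent noisy signals. Let $c$ be the mean degree of the past network and $b$ the mean number of new links at a node. Suppose that $c>\min\{b,80\}$ and that the activities are not all equal. We give an algorithm with nearly linear running time that is told neither the degree distribution nor the score distributions. As the network grows, it computes the Bayes posterior link probabilities up to a mean error that decays geometrically in the number of rounds. It is therefore asymptotically optimal for every number of predicted links, and we obtain the limiting optimal accuracy. For local methods the condition is tight up to a constant factor: below that factor there are instances in which every local method has precision at most 1%, while the optimum has at least 95%.

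*Keywords:* link prediction; degree distribution; belief propagation; empirical Bayes; analysis of algorithms

## 1. Introduction

The link prediction problem asks which pairs of nodes in a network will become connected. The usual solution assigns a score to each candidate pair and predicts the pairs with the highest scores (Liben-Nowell and Kleinberg 2007). This treats the candidates separately, although candidates that share a node carry information about one another.

Lee et al. (2015) proposed to recover that information through the degree distribution. They fit a power law to the past degrees and maximize the total score over networks that comply with it. They showed that this problem is NP-hard, and that a rounding heuristic often improves on the scores alone. They left open how to handle a general degree distribution and an arbitrary number of links to predict. Behind this lies a more basic question: how accurately can links be predicted from scores and degrees, and can that accuracy be reached efficiently?

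In this study, we address both questions in a standard model of networks with heterogeneous degrees. Each node has a hidden activity, drawn from an arbitrary distribution with finite mean. Links appear at a rate proportional to the product of the activities. The new links are mixed with false candidates, and the score of a candidate depends only on whether it is a new link. With $c$ the past mean degree and $b$ the mean number of new links at a node, we prove the following.

(i) If $c>\min\{b,80\}$ and the activities are not all equal, a message-passing algorithm is asymptotically as accurate as the best predictor. The algorithm sees only past degrees and raw scores, whereas its competitor knows the model and has unlimited computing time (Theorem 1).

(ii) Under the same conditions, the optimal accuracy has an explicit limit for every prediction budget (Corollary 1).

(iii) If $c$ is below a small constant multiple of $\min\{b,80\}$, there are instances in which all local methods fail although accurate prediction is possible (Theorem 2).

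Thus no power law is needed if the network less than doubles, or if its mean degree exceeds an absolute constant, however large the growth factor. The main step is a contraction inequality whose constant is independent of the activity distribution, the score distributions, and the number of false candidates.

Section 2 reviews earlier work, and §3 introduces the model. The algorithm and the theorems are stated in §4 and proved in §5. Section 6 concludes.

## 2. Background

*Simple Ordering (SO) and the Degree Distributional Approach (DD):* In the terminology of Lee et al. (2015), SO takes the $n^*$ highest scores. DD solves a maximum-weight $b$-matching problem in which the degree bounds may be permuted among the nodes. Huang and Jebara (2009) had treated node-specific concave degree priors by matching. These methods return one network of maximum weight and carry no guarantee on the number of correct links.

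*Limits of Predictability:* García-Pérez et al. (2020) studied optimal precision when the link probabilities are known. Ghasemian et al. (2020) calculated optimal accuracy for block models whose partition is recoverable. Here the hidden variables remain uncertain in the limit.

*Planted Subgraphs:* Ding et al. (2023) found the recovery threshold for a matching hidden among noisy scores, and Sicuro and Zdeborová (2021) predicted it for regular graphs. In these problems every degree is known. Salez (2013) justified the cavity method for a class of local constraints that includes degree bounds, where links at a node compete. With hidden activities, links at a node reinforce one another, and the resulting feedback can create several fixed points.

*Belief Propagation (BP):* Martin et al. (2016) applied BP to networks with uncertain links, without an optimality proof. Mossel et al. (2016) proved BP optimal for two symmetric communities at high signal strength by comparing it with an observer who is told the distant hidden variables. We use the same comparison. Contraction of a potential between the two observers appears in Abbe et al. (2021) and Gu and Polyanskiy (2023), and Yu and Polyanskiy (2024) settled the symmetric binary case. These results concern particular finite sets of hidden labels. The general information formula of Coja-Oghlan et al. (2020) requires a convexity condition that fails for assortative models; see also Dominguez and Mourrat (2024).

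The closest model is the single hidden community of Montanari (2015). It corresponds to two activity values, with no scores and no past network. His analysis exhibits a gap between local and optimal inference, and our Theorem 2 adapts that phenomenon. Theorem 1 shows that a past network can eliminate the gap for all activity and score distributions at once.

## 3. A Bayesian Structural Approach

The nodes $1,\dots,N$ have independent *activities* $W_i$ with a distribution $F$ on $[0,\infty)$ of mean one. Fix $c>0$ and finite measures $P$ and $Q$ on the score interval $[0,1]$, with total masses $b>0$ and $\lambda$. We assume that $P$ has a density $\omega=dP/dQ$. Given the activities, each pair $\{i,j\}$ independently receives:

- a Poisson number of *past links*, with mean $cW_iW_j/N$;
- *new links*, whose scores form a Poisson process with intensity $W_iW_jP/N$;
- *false candidates*, whose scores form a Poisson process with intensity $Q/N$.

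Parallel links are allowed. The parameters are fixed as $N\to\infty$.

The new links and the false candidates together form the *candidate list* $E$. The data $\mathcal D$ consist of the past network, the list $E$, and the scores $s_e$. Judged by its score alone, a candidate is a new link with odds $\omega(s_e)$. These odds need not increase with the score.

The links follow the model of Chung and Lu (2002) and Norros and Reittu (2006), which also underlies the degree correction of Karrer and Newman (2011). The past degree $K_i$ has the limiting distribution

$$\pi_k=\int e^{-cx}\frac{(cx)^k}{k!}\,F(dx). \tag{1}$$

This family includes power-law tails with any exponent above two, truncated power-law activities with any exponent, and multimodal distributions. It is the natural family for unlimited growth, because only mixed Poisson distributions can arise by independent thinning at every rate (Mecke 1968).

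**Problem 1 (Optimal Link Prediction).**
Instance: The data $\mathcal D$ and an integer $n^*$.
Task: Choose at most $n^*$ candidates so as to maximize the expected number of new links among them.

Let $\mathrm{OPT}_N(n^*)$ denote this maximum when $F,c,P,Q$ are known. It is attained by the candidates with the largest posterior probabilities

$$p_e:=\Pr(e\text{ is a new link}\mid\mathcal D).$$

In particular, $\mathrm{OPT}_N$ bounds the performance of SO and of an exact solution of DD, even if DD is given the true limiting degree distribution.

## 4. Solution Methodology

The algorithm first estimates the model, in the empirical Bayes manner of Robbins (1956), and then runs BP. Let $L$ be the smallest power of two that is at least $\log N$. Undefined ratios are set to zero.

### 4.1. Estimating the Degree Distribution and the Odds

*Step 1.* Let $\hat c$ be the mean of the past degrees and $\hat\pi$ their empirical distribution. Choose a distribution $\hat F$ on $\{1/L,2/L,\dots,L\}$ that minimizes

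$$\sum_{k=0}^{L}\Big|\hat\pi_k-\int e^{-\hat cx}\frac{(\hat cx)^k}{k!}\,\hat F(dx)\Big|. \tag{2}$$

This is a linear program of the type used by Deely and Kruse (1968).

*Step 2.* New links favor active nodes, whereas false candidates do not. The scores can therefore be calibrated without labeled examples. Put

$$\hat u=\frac1N\sum_i\frac1{1+K_i},\qquad \hat v=\frac{1-\hat\pi_0}{\hat c}.$$

Divide $[0,1]$ into $L$ equal bins. Let $z_l$ be the average of $1/(1+K_i)$ over the endpoints of the candidates in bin $l$, counted with multiplicity. For a candidate $e$ in this bin, let $\hat q_e$ be $(\hat u-z_l)/(\hat u-\hat v)$, clipped to $[0,1-1/L]$. Set

$$\hat\omega_e=\frac{\hat q_e}{1-\hat q_e},\qquad \hat b=\frac2N\sum_{e\in E}\hat q_e .$$

### 4.2. Message-Passing Scheme

For an integer $k\ge0$ and a finite multiset $\Pi$ of nonnegative numbers, define

$$\Phi(k;\Pi)=\frac{\int x^{k+1}e^{-(b+c)x}\prod_{y\in\Pi}(1+yx)\,F(dx)}{\int x^{k}e^{-(b+c)x}\prod_{y\in\Pi}(1+yx)\,F(dx)}. \tag{3}$$

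Let $\hat\Phi$ be the same function with $\hat F,\hat b,\hat c$.

*Step 3.* For each candidate $e$ and each endpoint $i$, start with $R_{i\to e}=1$. Perform $t$ rounds of the simultaneous update

$$R_{i\to e}\leftarrow\hat\Phi\big(K_i;\ \{\hat\omega_fR_{j\to f}: f=\{i,j\}\in E,\ f\ne e\}\big).$$

*Step 4.* For $e=\{i,j\}$, output

$$\hat p_e=\frac{\hat\omega_eR_{i\to e}R_{j\to e}}{1+\hat\omega_eR_{i\to e}R_{j\to e}},$$

and predict the $n^*$ candidates with the largest values.

At each node and grid point, the product in (3) is formed once and single factors are divided out. Given the past degrees, the algorithm thus needs $O(t(N+|E|)\log^2N)$ arithmetic operations and one linear program with $O(\log^2N)$ variables.

### 4.3. Optimality and Its Limits

**Theorem 1.** *Suppose that $F$ is not a point mass and that $\gamma:=\min\{b,80\}/c<1$. For every $t\ge1$,*

$$\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{e\in E}|\hat p_e-p_e|\le\varepsilon_t:=b\sqrt{3\gamma^{t-1}/c}.$$

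*Consequently, uniformly in $n^*$, the expected number of correct predictions is at least $\mathrm{OPT}_N(n^*)-(\varepsilon_t+o(1))N$.*

The condition $b<c$ is mild. In the Facebook data of Lee et al. (2015), a period adds on average less than 2% of the existing links.

To describe the optimum, let $\nu$ be a distribution on $[0,\infty)$ with mean one. Let $\Lambda_\nu$ be the image of $Q\times\nu$ under $(s,R)\mapsto\omega(s)R$. It has mass $\lambda$ and first moment $b$.

In the *node experiment* for $\nu$, we draw $W$ from $F$. Given $W$, we observe a Poisson variable $K$ with mean $cW$ and an independent Poisson process $\Pi$ with intensity $(1+yW)\Lambda_\nu(dy)$. The posterior mean of $W$ is $\Phi(K;\Pi)$. Let $T\nu$ denote its distribution.

**Corollary 1.** *Under the assumptions of Theorem 1, the iterates of $T$, started from the point mass at one, converge to a distribution $\nu^*$. If $R,R'$ are independent with distribution $\nu^*$, then for every $\kappa>0$,*

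$$\lim_{N\to\infty}\frac{\mathrm{OPT}_N(\lfloor\kappa N\rfloor)}N=\min_{0\le\tau\le1}\Big\{\kappa\tau+\frac12\int\mathbb E\big[(1-\tau)\omega(s)RR'-\tau\big]_+\,Q(ds)\Big\}. \tag{4}$$

With $R=R'=1$, the right side is the performance of SO with perfectly calibrated scores. Formula (4) therefore measures the value of the degree information.

The *$t$-neighborhood* of a candidate is the part of the candidate graph within distance $t$ of its endpoints, together with the scores and past degrees there. A predictor is *local* if, for some fixed $t$, it selects each candidate with a probability determined by its $t$-neighborhood. The rule may depend on $N$ and on the true parameters.

**Theorem 2.** *There is an absolute constant $\delta>0$ with the following property. For all $b,c>0$ with $c\le\delta\min\{b,80\}$, there are $F,P,Q$, with $P$ of mass $b$, and $\kappa>0$ such that, for $n^*=\lfloor\kappa N\rfloor$:*

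(a) $\mathrm{OPT}_N(n^*)\ge(0.95-o(1))n^*$;

(b) *every local predictor that selects at most $n^*$ candidates in expectation makes at most $(0.01+o(1))n^*$ correct predictions in expectation.*

## 5. Analytical Study

### 5.1. The Limiting Tree

Let $\mathcal T$ be the following random tree. Its root has an activity $W$ drawn from $F$. A node with activity $x$ has a Poisson past degree with mean $cx$. Independently, the pairs (score, activity) of its children form a Poisson process with intensity $(1+\omega(s)xx')Q(ds)F(dx')$.

The next lemma is the usual branching approximation (see Bollobás et al. 2007), with scores attached.

**Lemma 1.** *Let $f$ be a bounded measurable function of the $t$-neighborhood of a candidate and the activities in it, continuous in the activities. Then, in $L^1$,*

$$\frac1N\sum_{e\in E}f(e)\to\frac12\int\mathbb E\big[(1+\omega(s)WW')f(s,\mathcal T,\mathcal T')\big]Q(ds),$$

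*where $\mathcal T,\mathcal T'$ are independent trees whose roots have activities $W,W'$ and are joined by a candidate with score $s$.*

**Proof.** Condition on the activities. Almost surely, their empirical distribution tends to $F$, their mean tends to one, and $\max_iW_i=o(N)$. A uniformly chosen candidate is asymptotically false or new in the ratio $\lambda:b$. Its endpoints are uniform in the first case and weighted by activity in the second.

Explore outward from it. A node with activity $x$ sends Poisson numbers of past links, new links, and false candidates to unexplored nodes, with means tending to $cx$, $bx$, and $\lambda$. The activity at the other end has limiting distribution $x'F(dx')$ for a new link and $F$ for a false candidate. This is the rule that defines $\mathcal T$.

The number of explored nodes is tight, and each draw hits a given node with probability $o(1)$. The explorations from two random candidates are therefore asymptotically independent trees, which gives convergence in probability. Finally, both $|E|/N$ and its expectation tend to $(\lambda+b)/2$, so $|E|/N$ is uniformly integrable. □

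Let $R_t^-$ be the conditional mean of the root activity given the shape and scores of $\mathcal T$ down to depth $t$ and the past degrees at depths less than $t$. Let $R_t^+$ be the conditional mean when the activities at depth $t$ are also given. Thus $R_0^-=1$ and $R_0^+=W$.

Suppose the root has activity $x$. The observed subtrees of its children then form a Poisson process whose intensity depends on $x$ only through the factor $1+\omega(s)Rx$. Here $R$ is the conditional mean of the child's activity computed from its own subtree. Hence both $R_t^-$ and $R_t^+$ obey the recursion of Step 3 with the true parameters, and their distributions satisfy $\nu_{t+1}^\pm=T\nu_t^\pm$.

Since $R_t^-$ is a conditional expectation of $R_t^+$,

$$\int\psi\,d(\nu_t^+-\nu_t^-)\ge0\quad\text{for every integrable convex }\psi. \tag{5}$$

### 5.2. A Contraction Independent of the Degree Distribution

**Proposition 1.** *If $\gamma<1$, then $\mathbb E|R_t^+-R_t^-|\le\sqrt{3\gamma^{t-1}/c}$ for all $t\ge1$.*

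Until the last paragraph of this subsection, assume that $F$ is supported on a compact interval $I\subset(0,\infty)$. All distributions $\nu$ below have mean one and are supported on $I$. In a node experiment, let $m_1$ and $m_2$ be the first two posterior moments of $W$, and put $V=m_2-m_1^2$.

**Lemma 2.** *Let $\varphi\in C^2(I)$ and $\nu_\theta=(1-\theta)\nu^-+\theta\nu^+$. Then*

$$\int\varphi\,d(T\nu^+-T\nu^-)=\int_0^1\!\!\int\Gamma_\theta\,d(\nu^+-\nu^-)\,d\theta,$$

*where, with the expectation taken in the node experiment for $\nu_\theta$,*

$$\Gamma_\theta''(R)=\int\omega^2\,\mathbb E\Big[\frac{V^2}{(1+\omega Rm_1)^3}\,\varphi''\Big(\frac{m_1+\omega Rm_2}{1+\omega Rm_1}\Big)\Big]dQ. \tag{6}$$

**Proof.** Put

$$Z_r(k,\Pi)=\int x^re^{-(b+c)x}\frac{(cx)^k}{k!}\prod_{y\in\Pi}(1+yx)\,F(dx),\qquad H(\Pi)=\sum_kZ_0\,\varphi(Z_1/Z_0).$$

Neither function depends on $\nu$. Because $\Lambda_\nu$ has first moment $b$, the function $Z_0$ is the density of $(K,\Pi)$ with respect to counting measure times the law of a Poisson process with intensity $\Lambda_\nu$. Also $m_r=Z_r/Z_0$. Therefore

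$$\int\varphi\,dT\nu=e^{-\lambda}\sum_{n\ge0}\frac1{n!}\int H(\{y_1,\dots,y_n\})\,\Lambda_\nu(dy_1)\cdots\Lambda_\nu(dy_n).$$

We have $|H(\Pi)|\le C\prod_{y\in\Pi}(1+Cy)$ for a constant $C$. The series for $\nu=\nu_\theta$ may thus be differentiated term by term. By symmetry, its derivative is the integral, against $(\Lambda_{\nu^+}-\Lambda_{\nu^-})(dy)$, of the mean of $H(\Pi\cup\{y\})$ under the Poisson process with intensity $\Lambda_{\nu_\theta}$.

Adding $y$ replaces $Z_r$ by $Z_r+yZ_{r+1}$. This mean is therefore the expectation, in the node experiment, of

$$G(y)=(1+ym_1)\,\varphi\Big(\frac{m_1+ym_2}{1+ym_1}\Big).$$

Set $\Gamma_\theta(R)=\int\mathbb E\,G(\omega R)\,dQ$. Differentiating twice gives (6). Differentiation under the integral is valid because $G'$ and $\omega^2G''(\omega R)$ are bounded for $R\in I$. □

For large $b$, we must control (6) without any regularity of $F$. The posterior may have several distant modes, so we bound its spread on average. Let $W'$ be a second draw from the posterior, conditionally independent of $W$ given the observation. Put

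$$M=\frac{W+W'}2,\qquad \Delta_0=\frac{c(W-W')^2}M,\qquad \Delta_1=(W-W')^2\int\frac{y^2}{1+yM}\Lambda_\nu(dy).$$

The quantities $\Delta_0$ and $\Delta_1$ measure how well the past degree and the candidates, respectively, separate $W$ from $W'$.

**Lemma 3.** *In every node experiment with $c\ge48$, we have $\mathbb E[(1+M)\Delta_0\Delta_1]\le320$.*

**Proof.** Up to a term independent of $x$, the log-likelihood is

$$\ell(x)=K\log x+\sum_{y\in\Pi}\log(1+yx)-(b+c)x,$$

which is concave on $(0,\infty)$. Define

$$h(x,x')=c(\sqrt x-\sqrt{x'})^2+\int\big(\sqrt{1+yx}-\sqrt{1+yx'}\big)^2\Lambda_\nu(dy).$$

Markov's inequality and the exponential formula for Poisson processes give the Hellinger testing bound (Le Cam 1973)

$$\Pr\big(\ell(x)\ge\ell(W)\mid W\big)\le\mathbb E\big[e^{(\ell(x)-\ell(W))/2}\mid W\big]=e^{-h(W,x)/2}.$$

Let $\xi=\sup\{h(W,x):x>0,\ \ell(x)\ge\ell(W)\}$. The function $h(W,\cdot)$ is continuous and increases strictly away from $W$. On each side of $W$ there is thus at most one point where it equals a given $z>0$. If $\xi>z$, concavity forces $\ell\ge\ell(W)$ at one of these points. Hence $\Pr(\xi>z\mid W)\le2e^{-z/2}$, and

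$$\mathbb E[\xi^2\mid W]\le16,\qquad\mathbb E[\xi^3\mid W]\le96.$$

The inequality $2(A-B)^2/(A+B)\le4(\sqrt A-\sqrt B)^2$ gives $\Delta_0+\Delta_1\le4h(W,W')$. On the event $\ell(W')\ge\ell(W)$ we have $h(W,W')\le\xi$. On this event, therefore, $\Delta_0\Delta_1\le4\xi^2$ and

$$M\le W+\tfrac12|W-W'|\le W+\sqrt{M\xi/c}\le W+M/4+\xi/c .$$

The last inequality yields $M\le\frac43(W+\xi/c)$.

Given the observation, $W$ and $W'$ are exchangeable, and $(1+M)\Delta_0\Delta_1$ is symmetric in them. The event $\ell(W')\ge\ell(W)$ thus carries at least half of its expectation. Since $\mathbb EW=1$,

$$\mathbb E[(1+M)\Delta_0\Delta_1]\le8\,\mathbb E\Big[\Big(1+\frac{4W}3+\frac{4\xi}{3c}\Big)\xi^2\Big]\le\frac{896}3+\frac{1024}c\le320.\qquad\square$$

**Proof of Proposition 1.** We first find a convex $\varphi$ for which $\Gamma_\theta''\le\gamma\varphi''$.

*Case 1: $b\le80$.* Take $\varphi(x)=x\log x$. For $y=\omega R>0$, the expression inside the expectation in (6) is

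$$\frac{V^2}{(1+ym_1)^2(m_1+ym_2)}\le\frac{V^2}{ym_2}\le\frac Vy .$$

The posterior mean has the least mean squared error, so $\mathbb EV\le\mathbb E(W-K/c)^2=1/c$. Hence $\Gamma_\theta''(R)\le b/(cR)=\gamma\varphi''(R)$.

*Case 2: $b>80$.* Here $c>80$. Take $\varphi(x)=x\log x+x^2/2$, so that $\varphi''(x)=1+1/x$. The expression inside the expectation in (6) is at most

$$\frac{V^2}{1+ym_1}+\frac{V^2}{m_1+ym_2}.$$

Write $\langle\cdot\rangle$ for the posterior average over $(W,W')$. Then

$$2V=\langle(W-W')^2\rangle,\qquad\langle1+yM\rangle=1+ym_1,\qquad\langle M(1+yM)\rangle\le m_1+ym_2 .$$

Two applications of the Cauchy–Schwarz inequality give

$$\frac{V^2}{1+ym_1}+\frac{V^2}{m_1+ym_2}\le\frac14\Big\langle\frac{(W-W')^4(1+1/M)}{1+yM}\Big\rangle .$$

Moreover,

$$\int\frac{\omega^2\,dQ}{1+\omega RM}\le\Big(1+\frac1R\Big)\int\frac{\omega^2\,dQ}{1+\omega M}\le\varphi''(R)\int\frac{y^2}{1+yM}\Lambda_{\nu_\theta}(dy).$$

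The last step is Jensen's inequality, since $y^2/(1+yM)$ is convex in $y$ and $\nu_\theta$ has mean one. Substituting in (6) and applying Lemma 3,

$$\Gamma_\theta''(R)\le\frac{\varphi''(R)}{4c}\,\mathbb E[(1+M)\Delta_0\Delta_1]\le\frac{80}c\,\varphi''(R)=\gamma\varphi''(R).$$

*Iteration.* In both cases $\gamma\varphi-\Gamma_\theta$ is convex. Put $D_t=\int\varphi\,d(\nu_t^+-\nu_t^-)$. Lemma 2 and (5) give $D_{t+1}\le\gamma D_t$.

To start the recursion, note that $D_1\le\mathbb E\varphi(W)-\mathbb E\varphi(R_1^-)$. The term $x^2/2$, when present, contributes $\frac12\mathbb E(W-R_1^-)^2\le1/(2c)$.

The term $x\log x$ contributes $\mathbb E[W\log(W/X)-W+X]$ at $X=R_1^-$. The posterior mean minimizes this expression among positive functions of the observation, so we may substitute $X=(K+1)/c$. Since $\mathbb E[cW/(K+1)\mid W]\le1$, Jensen's inequality makes the logarithmic term nonpositive. The rest equals $1/c$. Thus $D_1\le3/(2c)$.

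Both $R_t^+$ and $R_t^-$ are positive with mean one. By Pinsker's inequality and (5),

$$\big(\mathbb E|R_t^+-R_t^-|\big)^2\le2\,\mathbb E\big[R_t^+\log(R_t^+/R_t^-)\big]\le2D_t\le3\gamma^{t-1}/c .$$

*General $F$.* Clip the activity to $[1/n,n]$ and rescale it to mean one. The resulting distributions $F_n$ tend weakly to $F$, and $xF_n(dx)$ tends weakly to $xF(dx)$. The trees can therefore be coupled to depth $t$ so that the activities converge and all other marks eventually agree. The function (3) is jointly continuous in $F$, $b+c$, and the points $y$, because its integrands are bounded and continuous and its denominator is positive. Hence $R_t^\pm$ converge, and Fatou's lemma preserves the bound. □

### 5.3. Quality of the Estimates

Put $q=\omega/(1+\omega)=dP/d(P+Q)$.

**Lemma 4.** *If $F$ is not a point mass, then, in probability, $\hat c\to c$, $\hat F\to F$ weakly, $\hat b\to b$, and $N^{-1}\sum_e|\hat q_e-q(s_e)|\to0$.*

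**Proof.** Given the activities, the number of past links is Poisson with mean $(1+o(1))cN/2$. Hence $\hat c\to c$. The pairs $(W_i,K_i)$ of two nodes are asymptotically independent, so $\hat\pi\to\pi$ in $\ell^1$, and

$$\hat u\to u:=\mathbb E\frac1{1+K},\qquad\frac1N\sum_i\frac{W_i}{1+K_i}\to v:=\mathbb E\frac W{1+K}=\frac{1-\pi_0}c .$$

In particular $\hat v\to v$. We have $u>v$, because $\mathbb E[1/(1+K)\mid W]$ decreases strictly in $W$ and $W$ is not constant.

Rounding $F$ to the grid shows that the minimum of (2) tends to zero. Along any subsequence on which the preceding limits hold almost surely, every vague limit $F'$ of $\hat F$ therefore satisfies (1) for all $k$. Multiplying by $z^k$ and summing shows that $F'$ and $F$ have the same Laplace transform on $(0,c)$. Hence $F'=F$.

Now condition on the activities and the past network. Let $A_l$ be the number of endpoints in bin $l$, and put $B_l=A_lz_l$. Write $P_l,Q_l$ for the masses of the bin. The conditional means of $A_l$ and $B_l$ have the form $N(\alpha Q_l+\beta P_l)$. The coefficients $(\alpha,\beta)$ do not depend on $l$, and they tend to $(1,1)$ and $(u,v)$, respectively.

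Both variables are compound Poisson with jumps at most two, so their variances are at most twice their means. As $L=o(N)$, the Cauchy–Schwarz inequality gives, in probability,

$$\sum_l\Big(|A_l-N(Q_l+P_l)|+|B_l-N(uQ_l+vP_l)|\Big)=o(N).$$

With $q_l=P_l/(P_l+Q_l)$, it follows that $\sum_lA_l\,|z_l-u+(u-v)q_l|=o(N)$. Clipping adds an error of at most $1/L$ for each candidate. Hence $\sum_e|\hat q_e-q_{l(e)}|=o(N)$, where $l(e)$ is the bin of $e$. This also gives $\hat b=N^{-1}\sum_lA_lq_l+o(1)\to b$.

Finally, $q_l$ is the average of $q$ over a dyadic bin under $P+Q$. Martingale convergence gives $\mathbb E\sum_e|q_{l(e)}-q(s_e)|=o(N)$. □

### 5.4. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Let $p_e^-$ be the output of Steps 3 and 4 with the true parameters. Let $p_e^+$ be the corresponding output when the messages start from $R_{i\to e}=W_i$. For $A,B\ge0$,

$$(1+\omega A)\Big|\frac{\omega A}{1+\omega A}-\frac{\omega B}{1+\omega B}\Big|\le\omega|A-B| .$$

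Apply Lemma 1 to $|p_e^+-p_e^-|$. Conditioning replaces the weight $1+\omega WW'$ by $1+\omega R_t^+R_t'^+$. By Proposition 1,

$$\lim_{N\to\infty}\frac1N\mathbb E\sum_e|p_e^+-p_e^-|\le\frac b2\,\mathbb E|R_t^+R_t'^+-R_t^-R_t'^-|\le b\,\mathbb E|R_t^+-R_t^-|\le\varepsilon_t. \tag{7}$$

Next we compare $p_e^+$ with an exact posterior. Let $S$ be the set of nodes within distance $t-1$ of the endpoints of $e$ in the candidate graph. Let $g_e$ be the probability that $e$ is new, given $\mathcal D$ and all activities outside $S$. The set $S$ is determined by $\mathcal D$, and $\mathbb E[g_e\mid\mathcal D]=p_e$.

Under this conditioning, the activities in $S$ have a distribution proportional to

$$\prod_{i\in S}W_i^{K_i}F(dW_i)\prod_{\substack{f=\{i,j\}\in E\\ f\cap S\ne\emptyset}}\big(1+\omega(s_f)W_iW_j\big)\,\exp\Big\{-\frac{b+c}N\Big(\sum_{i\in S,\,j\notin S}W_iW_j+\sum_{\{i,j\}\subseteq S}W_iW_j\Big)\Big\}.$$

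Given all activities, $e=\{i,j\}$ is new with odds $\omega(s_e)W_iW_j$. If the neighborhood is a tree and the exponential is replaced by $\exp\{-(b+c)\sum_{i\in S}W_i\}$, the resulting probability is exactly $p_e^+$.

For a random candidate, the neighborhood is a tree with probability tending to one. Its size, past degrees, odds, and activities are tight, and $N^{-1}\sum_{j\notin S}W_j\to1$. The integrands are eventually dominated by a polynomial times $\exp\{-\frac12(b+c)\sum_{i\in S}W_i\}$. Dominated convergence gives $g_e-p_e^+\to0$ in probability, and so $\mathbb E\sum_e|g_e-p_e^+|=o(N)$.

Since $p_e^-$ is a function of $\mathcal D$, Jensen's inequality and (7) yield

$$\mathbb E\sum_e|p_e-p_e^-|\le\mathbb E\sum_e|g_e-p_e^-|\le(\varepsilon_t+o(1))N. \tag{8}$$

It remains to insert the estimates. By Lemma 4, for any fixed tolerance, only $o(N)$ candidates have $|\hat q_e-q(s_e)|$ above that tolerance. They lie in the $t$-neighborhoods of only $o(N)$ candidates. Indeed, each of them affects at most $D$ of those candidates whose $(2t+1)$-neighborhood contains at most $D$ candidates. By Lemma 1, the remaining candidates form an arbitrarily small fraction for large $D$.

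Continuity of (3) now gives $\mathbb E\sum_e|\hat p_e-p_e^-|=o(N)$, which proves the first assertion. For the second, ranking by $\hat p$ instead of $p$ lowers the sum of $p_e$ over the selected set by at most $\sum_e|\hat p_e-p_e|$, whatever the value of $n^*$. □

**Proof of Corollary 1.** The variables $R_t^-$ are conditional means of $W$ given increasing information, so they converge in $L^1$. Let $\nu^*$ be the distribution of the limit. Given the data, the optimal value of Problem 1 is

$$\min_{0\le\tau\le1}\Big\{n^*\tau+\sum_e[p_e-\tau]_+\Big\}.$$

By (8), replacing $p_e$ with $p_e^-$ changes its expectation by at most $(\varepsilon_t+o(1))N$. By Lemma 1,

$$\frac1N\sum_e[p_e^--\tau]_+\to\frac12\int\mathbb E\big[(1-\tau)\omega R_t^-R_t'^--\tau\big]_+dQ .$$

The convergence is uniform in $\tau$, because the left side has Lipschitz constant $|E|/N$. Letting $t\to\infty$ gives (4). □

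### 5.5. Proof of Theorem 2

Set

$$\varepsilon=10^4c,\qquad a=1000,\qquad\eta=\varepsilon^{1/20},\qquad\kappa=a\varepsilon/2 .$$

For small $\delta$, we have $a\varepsilon\le b$, and $\varepsilon$ is as small as we wish. A node is a *hub*, with activity $1/\varepsilon$, with probability $\varepsilon$. Otherwise its activity is zero.

There are two scores. Score 1 has $P(\{1\})=a\varepsilon$ and odds $\omega(1)=\varepsilon^2/\eta$, so $Q(\{1\})=a\eta/\varepsilon$. Score 0 carries the remaining mass $b-a\varepsilon$ of $P$, with odds $\omega(0)=\varepsilon^3\min\{1,1/(2b)\}$.

*Part (a).* Choose the set of $\lfloor\varepsilon N\rfloor$ nodes that spans the most candidates of score 1. Comparison with a set that nearly coincides with the hubs shows that, with high probability, it spans at least $(1-o(1))n^*$ of them.

In any fixed set of this size, the number of false candidates of score 1 is Poisson with mean at most $500\eta\varepsilon N$. The probability that some such set contains at least $25\varepsilon N$ of them is at most

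$$\big[(e/\varepsilon)(20e\eta)^{25}\big]^{\varepsilon N}.$$

This tends to zero for small $\varepsilon$, since $\eta^{25}=\varepsilon^{5/4}$. Predict $n^*$ candidates of score 1 in the chosen set, or all of them if there are fewer. As $25\varepsilon=0.05\kappa$, part (a) follows.

*Part (b).* On the tree, $\rho_t=\varepsilon R_t^-$ is the posterior probability that the root is a hub. Put

$$\beta=1/\log(1/\eta)\le1,\qquad\zeta_t=\mathbb E[\rho_t^\beta\mid\text{hub}].$$

Then $\eta^{-\beta}=e$ and $\varepsilon^\beta=e^{-20}$. We show by induction that $\zeta_t\le1/(ea)$. This holds for $\zeta_0=e^{-20}$.

A hub has a past link with probability at most $c/\varepsilon=10^{-4}$. If it has none, then $\rho_{t+1}\le2\varepsilon X_0X_1$. Here $X_s$ is the likelihood ratio of hub to nonhub supplied by the children of score $s$. Given that the root is a hub, $X_0$ and $X_1$ are independent. Since $\mathbb E(R_t^-)^2\le1/\varepsilon$,

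$$\mathbb E[X_0\mid\text{hub}]\le\exp\{b\,\omega(0)/\varepsilon^3\}\le2,$$

and hence $\mathbb E[X_0^\beta\mid\text{hub}]\le2$.

Next, $X_1=e^{-a}\prod_j(1+\rho^{(j)}/\eta)$, where $\rho^{(j)}$ is the value of $\rho_t$ at child $j$. We use the inequality $(1+x)((1+x)^\beta-1)\le\beta x+x^{1+\beta}$, together with $\mathbb E\rho_t=\varepsilon$ and $\mathbb E\rho_t^{1+\beta}=\varepsilon\zeta_t$. The exponential formula gives

$$\log\mathbb E[X_1^\beta\mid\text{hub}]\le-a\beta+\frac{a\eta}\varepsilon\,\mathbb E\Big[\frac{\beta\rho_t}\eta+\Big(\frac{\rho_t}\eta\Big)^{1+\beta}\Big]=ea\zeta_t\le1 .$$

Thus $\zeta_{t+1}\le10^{-4}+4e^{-19}<1/(ea)$, completing the induction. Markov's inequality now gives $\Pr(\rho_t>\eta\mid\text{hub})\le1/a$ for every $t$.

A candidate of score 0 has posterior odds at most $\omega(0)/\varepsilon^2\le\eta$. A candidate of score 1 has posterior odds $\rho_t\rho_t'/\eta$, which exceed $\eta$ only if $\rho_t>\eta$ or $\rho_t'>\eta$. Both endpoints of a new link are hubs. The expected number of new links with $p_e^->\eta$ is therefore at most $(2/a+o(1))n^*$.

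Take $t$ larger than the radius of the local predictor. In this example the marked neighborhoods take countably many values, so their expected frequencies in Lemma 1 converge in total variation. We may thus evaluate the predictor on the tree, even if its rule depends on $N$. There, a selected candidate with $p_e^-\le\eta$ is new with conditional probability at most $\eta$. The expected number of correct predictions is at most $(\eta+2/a+o(1))n^*$, which proves (b) once $\eta\le0.008$. □

## 6. Conclusion and Discussion

Within the mixed Poisson model, we have answered the question of Lee et al. (2015) on general degree distributions. When $c>\min\{b,80\}$ and the activities vary, the full predictive value of the degrees can be extracted in nearly linear time. This requires neither a power law nor calibrated scores. For local methods, the condition cannot be weakened by more than a constant factor without restricting the instances.

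The results have limits. They are asymptotic, and we report no experiments. The error bound is uniform over the distributions, but the network size at which it takes effect is not. The constants 80 and $\delta$ have not been optimized, and the exact boundary between the two regimes remains open. Theorem 2 concerns local predictors and does not exclude other efficient algorithms.

The strongest assumption is that a score depends only on whether its candidate is a new link. Scores computed from common neighbors are correlated with one another and with the degrees. Extending the contraction to such scores, and to networks with hidden communities, is a natural next step.
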